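\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\begin{document}

\title{Exact copy-complexity exponent for R\'enyi moments and pure-state recovery\\ under local depolarizing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise makes it exponentially more expensive to measure R\'enyi entropies with classical shadows. We determine how much cost is unavoidable for any protocol. Each qubit of each copy of an unknown $k$-qubit state $\rho$ passes once through a depolarizing channel with known damping parameter $0<f<1$, and arbitrary noiseless joint processing follows. With $G=(1+f)/(2f^2)$, we show that in the worst case over states i) $\Theta(G^k)$ copies are necessary and sufficient to estimate $\Tr\rho^\alpha$ to a small fixed additive error, for every fixed real $\alpha>1$; ii) the same holds for implementing $e^{-i\pi\rho/2}$; and iii) when $\rho$ is pure, $G^k$ copies are necessary and sufficient, up to a factor polynomial in $k$, to prepare one clean copy. Any task that needs polynomially many clean copies of a pure state therefore needs at most $G^k\,\mathrm{poly}(k)$ noisy ones, and no smaller base works for all tasks. For weak noise, $\ln G$ is half the exponent of direct noise inversion. These are asymptotic bounds on the number of copies, with constants and polynomial degrees that depend on $f$. We do not claim gate efficiency.
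\end{abstract}
\maketitle

\paragraph{\textbf{Introduction.}}
Classical shadows~\cite{HKP} estimate properties of an unknown state from randomized measurements, and shallow entangling circuits can reduce their cost exponentially~\cite{ILRK}. Noise limits this gain~\cite{RBA,Hu}. Rozon, Bao and Agarwal~\cite{RBA} studied brickwork twirling with single-site noise, which they summarized by a damping parameter $f$. For Pauli operators and for the moments $\Tr\rho^n$ that define the R\'enyi entropies, they found thresholds in $f$ below which entangling gates stop being useful. They noted that their numbers depend on the architecture, and asked whether noise-aware processing could do better.

Here we optimize over architecture and processing altogether. We keep one layer of depolarizing noise, which precedes the first entangling gate in the circuits of Ref.~\cite{RBA}, and allow any quantum operation on all copies afterwards. This also models a fault-tolerant computer that encodes each copy on arrival~\cite{KPC}. The question is how many noisy copies are needed to learn about the \emph{clean} state.

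Several partial answers are known. Cotler, Gong and Kannan~\cite{CGK} proved that purity testing with two-copy measurements needs exponentially many copies in this model. Kannan, Putterman and Cotler~\cite{KPC} gave an exponential upper bound for $\Tr\rho^3$. Wei \emph{et al.}~\cite{HME} combined density matrix exponentiation~\cite{LMR} with the inverse of the noise channel, in order to implement $e^{-i\rho t}$ and recover pure states. For local depolarizing noise, their bound for $e^{-i\rho t}$ grows as $[(3-f)/2f]^{2k}$. Purity amplification~\cite{CEM,QPA,SSW} extracts the leading eigenvector of the noisy state, but under local noise this eigenvector is in general not the clean state~\cite{Koczor}.

We find the exact exponential cost of estimating R\'enyi moments, exponentiating the clean state, and recovering a pure state. It is the same for all three tasks, at every noise strength and every R\'enyi order above one:
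\begin{equation}\label{eq:G}
G^k,\qquad G=\frac{1+f}{2f^2}.
\end{equation}
The lower bound is a short calculation with cat states. The main work is to show that no state is harder, although the protocol does not know the state and, for weak noise, has far too few copies to learn it. Table~\ref{tab} compares $G$ with direct methods.

\begin{table}[b]
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Optimal & Pauli & Inverse & SWAP\\
$f$ & $\frac{1+f}{2f^2}$ & $f^{-2}$ & $\big(\frac{3-f}{2f}\big)^2$ & $\frac{1+3f^{-4}}{4}$\\[2pt]
\hline
0.99 & 1.0152 & 1.0203 & 1.0305 & 1.0308\\
0.95 & 1.0803 & 1.1080 & 1.1641 & 1.1708\\
0.90 & 1.1728 & 1.2346 & 1.3611 & 1.3931\\
0.80 & 1.4063 & 1.5625 & 1.8906 & 2.0811\\
\hline
$1-p$ & $1+\frac32p$ & $1+2p$ & $1+3p$ & $1+3p$\\
\hline
\end{tabular}
\caption{Base of the exponential cost. The optimum $G$ is compared with rescaling a weight-$k$ Pauli expectation, with exponentiating the inverse channel~\cite{HME}, and with the variance of the unbiased noise-corrected SWAP test at the maximally mixed state. The last row is to first order in $p$.}
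\label{tab}
\end{table}

\paragraph{\textbf{Setting and results.}}
For complex $x$, let $\D_x$ be the linear map that multiplies each $k$-qubit Pauli string $P$ by $x^{|P|}$, where $|P|$ is its weight. We fix a known $f\in(0,1)$ and receive copies of
\begin{equation}
\sigma=\D_f(\rho).
\end{equation}
If $\rho$ is the reduced state of a region, $k$ is the size of that region. A protocol is any quantum operation on the copies that does not depend on $\rho$. The letters $c,C$ denote positive constants that depend only on $f$, and on $\alpha$ where it appears.

\begin{theorem}[R\'enyi moments]\label{th:renyi}
Let $\alpha>1$ be real and $0<\epsilon\le1/2$. There is a measurement on at most $\epsilon^{-C}G^k$ copies of $\sigma$ that, for every $\rho$, returns $\Tr\rho^\alpha$ to additive error $\epsilon$ with probability at least $3/4$. For $\epsilon\le c$, every such measurement needs at least $c\,G^k/\epsilon^2$ copies.
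\end{theorem}

Additive accuracy in the moment gives additive accuracy in the entropy $S_\alpha=(1-\alpha)^{-1}\ln\Tr\rho^\alpha$ when the entropy is bounded. Under a promise $S_\alpha\le S_{\max}$, the upper bound gains a factor $e^{CS_{\max}}$.

\begin{theorem}[Exponentiation]\label{th:exp}
Let $t\ge1$ and $0<\epsilon\le1/2$. There is a protocol using at most $(t/\epsilon)^CG^k$ copies of $\sigma$ that, for every $\rho$, implements $e^{-i\rho t}$ to error $\epsilon$ in diamond norm. For $t=\pi/2$, every such protocol needs at least $c\,G^k$ copies.
\end{theorem}

\begin{theorem}[Recovery]\label{th:rec}
Let $0<\epsilon\le1/4$. There is a channel on at most $(k/\epsilon)^CG^k$ copies of $\sigma$ that, for every pure $\rho=\ket\psi\!\bra\psi$, outputs a state $\tau$ with $\bra\psi\tau\ket\psi\ge1-\epsilon$. Every such channel needs at least $c\,G^k$ copies.
\end{theorem}

Applying Theorem~\ref{th:rec} $m$ times, any procedure on $m$ clean copies of a pure state can be run, with added error $\epsilon$, on $(km/\epsilon)^CG^k$ noisy copies. Purity cannot be dropped here. If $|P|=k$, one clean copy distinguishes the states $(1\pm P)/2^k$, while $\Omega(f^{-2k})$ noisy copies are needed.

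\paragraph{\textbf{Lower bounds from cat states.}}
The fragility of cat states under local noise is well known~\cite{SK}. It gives all three lower bounds. Put
\begin{equation}
h=\Big(\frac{1+f}{2}\Big)^{k/2},\qquad\text{so that}\quad G^k=h^2f^{-2k}.
\end{equation}
Let $\ket{\psi_\pm}=(\ket{0^k}\pm\ket{1^k})/\sqrt2$, and let $\rho_a$ be their mixture with probabilities $(1\pm a)/2$. Then
\begin{equation}
\D_f(\rho_a)=\D_f(\rho_0)+\frac{af^k}{2}\big(\ket{0^k}\!\bra{1^k}+\ket{1^k}\!\bra{0^k}\big).
\end{equation}
The first term is diagonal, with equal entries $\pi_0\ge h^2/2$ at $0^k$ and $1^k$. These states therefore commute, and only the two eigenvalues $\pi_0\pm af^k/2$ depend on $a$.

For two parameters with $|a+a'|\le3/2$, let $p,p'$ be the lists of eigenvalues. Since $f^k\le h^2$, each of the two changing entries has $p+p'\ge h^2/4$. The squared Hellinger distance thus obeys
\begin{equation}\label{eq:hell}
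\sum(\sqrt p-\sqrt{p'})^2\le\sum\frac{(p-p')^2}{p+p'}\le\frac{2(a-a')^2}{G^{k}}.
\end{equation}
It is subadditive over copies and bounds the squared total variation distance. Distinguishing $a$ from $a'$ with constant bias hence requires $c\,G^k/(a-a')^2$ copies.

The derivative of $\Tr\rho_a^\alpha$ is bounded below by a positive constant on $[1/2,1]$. An estimator as in Theorem~\ref{th:renyi} therefore distinguishes $a=1/2$ from $a'=1/2+C\epsilon$. A recovery channel distinguishes $a=1$ from $a'=-1$. So does $e^{-i\pi\rho/2}$, because it sends $\ket{0^k}$ to orthogonal states in these two cases. This proves the lower bounds.

\paragraph{\textbf{A cheap envelope of the clean state.}}
For the upper bounds we couple the copies to a $k$-qubit probe. The two-register operator
\begin{equation}\label{eq:Hy}
H_y=2^{-k}\sum_Py^{|P|}P\otimes P
\end{equation}
satisfies $\Tr_2[H_y(1\otimes\sigma)]=\D_{yf}(\rho)$. Averaging $H_{1/f}$ over $N$ copies gives an operator that acts on the probe as $\rho$ plus a fluctuation, as in Ref.~\cite{HME}. The squared norm of this fluctuation is at most $f^{-2k}/N$, which is too weak for our purpose. Along any \emph{fixed} output direction, however, it is at most $G^k/N$. The optimal rate is within reach if we can confine the probe to a small subspace containing the leading eigenvectors of $\rho$.

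We locate this subspace by leaving a little noise in place. For $z=e^{-T/k}$ with $T$ constant, the operator
\begin{equation}
K_0=z^{-3k/4}\D_z(\rho)
\end{equation}
satisfies $K_0\ge\rho$, and its trace $e^{3T/4}$ does not depend on $k$. Its Pauli components of weight well above $3k/4$ are small, and these are the expensive ones. A contour integral in $z$ shows that $K_0$ can be approximated at a cost exponentially \emph{below} $G^k$ (Appendix~\ref{app:env}). A polynomial in this approximation supplies the required filter, from which Theorems~\ref{th:exp} and~\ref{th:renyi} follow (Appendices~\ref{app:filter} and~\ref{app:renyi}).

\paragraph{\textbf{Recovering a pure state.}}
The filter recognizes $\ket\psi$, but a noisy copy may have exponentially small overlap with it. Testing candidates one at a time with fresh copies would multiply two exponential costs. We instead test many candidates in superposition, using a single filter.

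The difficulty is that fluctuations of the filter can scatter a bad candidate into the good subspace, and we cannot rule out that this outweighs the signal. We therefore prepare candidates that already include the scattering. A candidate is a noisy copy that has been compared with other copies by counting singlets, reweighted according to the outcomes. Further scattering is then dominated by the candidate state itself. The dynamics reduces to a two-level rotation, which proves Theorem~\ref{th:rec} (Appendix~\ref{app:rec}).

\paragraph{\textbf{Summary and Discussion.}}
Behind one layer of known depolarizing noise, R\'enyi moments, exponentiation and pure-state recovery all have worst-case base $G=(1+f)/(2f^2)$. Unlike the thresholds of Ref.~\cite{RBA}, this number does not depend on the R\'enyi order. For $f\ge0.8$ we have $G<\sqrt2$. Joint processing of noisy copies then beats every single-copy purity protocol exponentially, since those need $\Omega(2^{k/2})$ copies even without noise~\cite{CCHL}. This includes classical shadows at any twirling depth.

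The single-parameter description of noise in Ref.~\cite{RBA} does not carry over to optimal protocols. Suppose additional dephasing makes the damping $\zeta f$ for $X,Y$ and $f$ for $Z$, with $0<\zeta\le1$. Theorems~\ref{th:renyi} and~\ref{th:exp} then hold with $G/\zeta^2$ in place of $G$ (Appendix~\ref{app:deph}). This is not a function of the averaged damping $f(1+2\zeta)/3$.

Our constants $C$ are large and diverge as $f\to1$, so the constructions fix the exponent but are not practical protocols. We have not determined the optimal dependence on $\epsilon$, the gate complexity, or the exponent for qudits or nonunital noise. The best exponent for single-copy measurements is also left open.

\clearpage
\onecolumngrid
\appendix

\section{Two-copy operators}\label{app:two}

We write $\nm\cdot$, $\nm\cdot_2$ and $\nm\cdot_1$ for the operator, Hilbert--Schmidt and trace norms. On a pair of qubits let $S=X\otimes X+Y\otimes Y+Z\otimes Z$. It equals $1$ on the triplet and $-3$ on the singlet, so $S^2=3-2S$. Pair the qubits of two $k$-qubit registers site by site, and let $\Pi_s$ project onto the states with exactly $s$ singlets. Then
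\begin{equation}\label{eq:Hform}
H_y=\Big(\frac{1+yS}{2}\Big)^{\otimes k}=\sum_{s=0}^k\Big(\frac{1+y}{2}\Big)^{k-s}\Big(\frac{1-3y}{2}\Big)^s\Pi_s .
\end{equation}
For unit vectors $u,v$ of the first register, $\bra uH_y\ket v=\D_y(\ket v\!\bra u)$ is an operator on the second register. Orthogonality of the Pauli strings gives
\begin{equation}\label{eq:entry}
\nm{\bra uH_y\ket v}_2\le\max(1,|y|)^k .
\end{equation}

\begin{lemma}\label{lem:two}
For all $k$-qubit states $\rho,\tau,\tau'$ and all real $\varphi$, with $\sigma=\D_f(\rho)$,
\begin{equation}
\nm\sigma\le h^2,\qquad
\Tr[H_{1/f}^2(\tau\otimes\sigma)]\le f^{-2k},\qquad
\Tr\big[|H_{e^{i\varphi}}|^4(\tau\otimes\tau')\big]\le e^{\frac32k(1-\cos\varphi)} .
\end{equation}
\end{lemma}

\begin{proof}
We first show that for real $a\ge|b|$,
\begin{equation}\label{eq:prod}
\Tr[(a+bS)^{\otimes k}(\tau\otimes\tau')]\le(a+|b|)^k .
\end{equation}
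If $b\ge0$, this follows from $\nm{a+bS}=a+b$. The spin flip $\D_{-1}(\tau')=Y^{\otimes k}\tau'^{\,\mathsf T}Y^{\otimes k}$, familiar from shadow enumerators~\cite{Rains}, is again a state. Substituting it for $\tau'$ reverses the sign of $b$, which proves Eq.~\eqref{eq:prod}.

The first claim is the case $a=1/2$, $b=f/2$, because $\Tr(\tau\sigma)=\Tr[H_f(\tau\otimes\rho)]$.

For the second, expand $(1+S/f)^2/4$ and move $\D_f$ from $\rho$ onto the operator, which replaces $S$ by $fS$. This gives $a=(1+3f^{-2})/4$ and $b=-(f^{-1}-1)/2$. Hence $a+|b|=(3-f)(1+f)/(4f^2)\le f^{-2}$.

For the third, put $y=1-\cos\varphi\in[0,2]$. The single-site factor of $|H_{e^{i\varphi}}|^4$ is $(1-y/2)^2$ on the triplet and $(1+3y/2)^2$ on the singlet. It has $b\le0$ and $a\ge|b|$, and $a+|b|$ is the average of these two values. This average is $1+y+\frac54y^2\le e^{3y/2}$.
\end{proof}

\section{The envelope}\label{app:env}

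Put $L=\ln(1/f)$, so that $\ln G=\frac32L+\ln\cosh(L/2)$. Define $\Delta$ by
\begin{equation}\label{eq:Delta}
4L\Delta=\ln\cosh\frac L2-\frac34\Big(1-\frac{L}{\sinh L}\Big).
\end{equation}
We claim that $\Delta>0$. Let $y=L^2/4$. Since $\sinh L/L\le e^{L^2/6}$, the right side is at least $\ln\cosh\sqrt y-\frac34(1-e^{-2y/3})$. This function vanishes at $y=0$. Its derivative is positive for $y>0$, because
\[
\frac{\tanh\sqrt y}{2\sqrt y}\ge\frac1{2\cosh\sqrt y}\ge\frac12e^{-y/2}>\frac12e^{-2y/3}.
\]

The next proof is an explicit form of complex interpolation with varying boundary weights, in the manner of Hirschman~\cite{Hirschman}.

\begin{lemma}[Envelope]\label{lem:env}
For $0<\gamma\le1/2$ there are $z\in(f,1]$ with $z^{-k}\le\gamma^{-C}$, a number $0<b\le\gamma^{-C}G^{k/2}f^{\Delta k}$, and an operator $H=\sum_sH(s)\Pi_s$ with real coefficients, such that the following hold.
\begin{enumerate}
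\item[(a)] For every state $\rho$, the operator $K=\Tr_2[H(1\otimes\sigma)]$ satisfies $\nm{K-K_0}_2\le\gamma$, where $K_0=z^{-3k/4}\D_z(\rho)\ge\rho$.
\item[(b)] For all states $\tau,\tau'$ and unit vectors $u,v$, we have $\Tr[H^4(\tau\otimes\tau')]\le b^4$ and $\nm{\bra uH\ket v}_2\le b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<z\le1$, the channel $\D_z$ is a mixture of Pauli conjugations. The identity has probability $[(1+3z)/4]^k\ge z^{3k/4}$, so $K_0\ge\rho$.

Let $t=\ln(1/\gamma)/(\Delta k)$. If $t>L/2$, then $e^k\le\gamma^{-C}$. In that case $z=1$ and $H=H_{1/f}$ satisfy all the claims, since any factor $e^{Ck}$ can be absorbed into $\gamma^{-C}$. Assume now that $t\le L/2$, and set $z=e^{-t}\ge\sqrt f$. Then $z^{-k}=\gamma^{-1/\Delta}$. Define
\begin{equation}
m(x)=x^{-w}\exp\big[\beta k(x^{-1}-x)\big],\qquad
\beta=\frac{3}{16\sinh L},\qquad
w=\big\lceil k\big(\tfrac34+\Delta-2\beta\big)\big\rceil .
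\end{equation}
This function is analytic for $x\ne0$, and $|m|=1$ on the unit circle. At the point $z$,
\begin{equation}\label{eq:mz}
\ln m(z)=wt+2\beta k\sinh t\ge\big(\tfrac34+\Delta\big)kt,\qquad\text{so}\qquad \frac{z^{-3k/4}}{m(z)}\le\gamma .
\end{equation}
On the circle of radius $f$ we have $\ln|m(fe^{i\varphi})|=wL+\frac38k\cos\varphi$. By Eq.~\eqref{eq:Delta},
\[
wL+\tfrac38k\le L+k\Big[\tfrac34L+\Delta L+\tfrac38\Big(1-\frac L{\sinh L}\Big)\Big]=L+k\big[\tfrac12\ln G-\Delta L\big],
\]
and therefore
\begin{equation}\label{eq:minner}
|m(fe^{i\varphi})|\le f^{-1}G^{k/2}f^{\Delta k}\,e^{-\frac38k(1-\cos\varphi)} .
\end{equation}

Consider the complex measure
\[
d\chi(x)=\frac{z^{-3k/4}\,m(x)}{m(z)}\,\frac{1-z^2}{(x-z)(1-zx)}\,\frac{dx}{2\pi i}.
\]
Its only pole in the annulus $f\le|x|\le1$ is at $z$. The residue theorem gives
\begin{equation}
K_0=\oint_{|x|=1}\D_x(\rho)\,d\chi(x)-\oint_{|x|=f}\D_x(\rho)\,d\chi(x).
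\end{equation}
Set $H=-\oint_{|x|=f}H_{x/f}\,d\chi(x)$. By Eq.~\eqref{eq:Hform} and symmetry under $x\mapsto\bar x$, it is a real combination of the $\Pi_s$. With this choice, $K_0-K$ is the integral over $|x|=1$. On that circle $\nm{\D_x(\rho)}_2=\nm\rho_2\le1$. The modulus of the rational factor in $d\chi$ is the Poisson kernel, whose average is one. Equation~\eqref{eq:mz} now gives (a).

On $|x|=f$ the rational factor has modulus at most $1/(\sqrt f-f)$. The quantity $\Tr[|H|^4(\tau\otimes\tau')]^{1/4}$ is the $L^4$ norm of $H(s)$ for the distribution $\Tr[\Pi_s(\tau\otimes\tau')]$. By Lemma~\ref{lem:two}, the corresponding norm of $H_{e^{i\varphi}}$ is at most $e^{\frac38k(1-\cos\varphi)}$. This cancels the last factor in Eq.~\eqref{eq:minner}. Minkowski's inequality proves the first part of (b) with $b=CG^{k/2}f^{\Delta k}$. The second part follows in the same way from Eq.~\eqref{eq:entry}.
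\end{proof}

\section{Estimators and their fluctuations}\label{app:est}

For the analysis only, purify each copy of $\sigma$ to a vector $\ket\Sigma$. Write $\ket\Omega$ for the product of these vectors over the copies under discussion. No operation acts on the purifying systems.

An \emph{estimator} $\hat X$ is an operator on the probe and some copies that does not depend on $\rho$. We associate with it
\begin{equation}
\tilde X=\hat X\ket\Omega,\qquad X=\bra\Omega\hat X\ket\Omega,\qquad \delta X=\tilde X-X\otimes\ket\Omega .
\end{equation}
The mean $X$ is an operator on the probe. The maps $\tilde X$ and $\delta X$ go from the probe to the probe and the purified copies. We usually omit factors $\ket\Omega$ and identity operators. This splitting is the one underlying quantum U-statistics~\cite{GB}.

We measure the fluctuation along a fixed output direction by
\begin{equation}
\nm{\delta X}_\circ=\sup_{\nm u=1}\nm{\bra u\delta X},\qquad\text{and put}\qquad
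|\delta X|=\max\big(\nm{\delta X},\,h^{-1}\nm{\delta X}_\circ\big).
\end{equation}
Let $\Tr_{\rm p}$ denote the trace over the probe, which turns a map like $\tilde X$ into a vector. The singular value decomposition of a probe operator $A$ gives
\begin{equation}\label{eq:svd}
\nm{A\,\delta X}\le\nm A_2\nm{\delta X}_\circ,\qquad
\nm{\Tr_{\rm p}(A\,\delta X)}\le\nm A_1\nm{\delta X}_\circ,\qquad
\nm{\Tr_{\rm p}(A\tilde X)}\le\nm A_1\nm{\tilde X}.
\end{equation}
The last inequality holds with any linear map in place of $\tilde X$.

\emph{In every product or power of estimators, each factor uses fresh copies.} The product $\hat X\hat Y$ then has mean $XY$ and fluctuation $\delta X\,\tilde Y+X\,\delta Y$. Consequently
\begin{equation}\label{eq:rule}
1+|\delta(XY)|\le(1+|\delta X|)(1+|\delta Y|)\qquad\text{if }\nm X,\nm Y\le1 .
\end{equation}
The trace $\Tr_{\rm p}$ is cyclic on such products, because operators on different copies commute.

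Our two basic estimators each use one batch of $N$ copies:
\begin{equation}
\hat\rho=\frac1N\sum_{i=1}^NH_{1/f}^{(i)},\qquad \hat K=\frac1N\sum_{i=1}^NH^{(i)} .
\end{equation}
Here the superscript $(i)$ means that the operator acts on the probe and copy $i$. Both estimators are Hermitian, with means $\rho$ and $K$.

In the $i$th term of a fluctuation, copy $i$ is orthogonal to $\ket\Sigma$ and all other copies are in $\ket\Sigma$. Different terms are thus orthogonal. For unit vectors $u,v$ this yields
\[
\nm{\delta K\,v}^2\le\frac1N\Tr[H^2(\ket v\!\bra v\otimes\sigma)],\qquad
\nm{\bra u\delta K\ket v}^2\le\frac{\nm\sigma}N\nm{\bra uH\ket v}_2^2,
\]
and likewise for $\hat\rho$. With $\eta=\sqrt{G^k/N}$, Lemmas~\ref{lem:two} and~\ref{lem:env} and Eq.~\eqref{eq:entry} give
\begin{equation}\label{eq:basic}
\nm{\delta\rho}\le\eta/h,\qquad\nm{\delta\rho}_\circ\le\eta,\qquad|\delta K|\le b/\sqrt N\le\gamma^{-C}\eta f^{\Delta k}.
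\end{equation}

\section{The filter and exponentiation}\label{app:filter}

\begin{lemma}[Filter]\label{lem:filter}
For $0<\gamma\le1/2$ there is an integer $1\le\ell\le\gamma^{-C}$ with the following property. For $0<\lambda\le1/2$ there are a batch size $N\le(\gamma\lambda)^{-C}G^k$ and an estimator $\hat Q$ on at most $\gamma^{-C}$ batches such that, for every $\rho$:
\begin{enumerate}
\item[(a)] $0\le Q\le1$, $\Tr Q\le\ell$, and $\nm{\rho^{1/2}(1-Q)\rho^{1/2}}\le2\gamma$;
\item[(b)] $\nm{\delta Q}\le2\lambda$ and $\nm{\tilde Q\,\delta\rho}\le5\sqrt\ell\,\lambda$;
\item[(c)] $\nm{\Tr_{\rm p}(\delta Q\,\tilde X)}\le7\ell\lambda\nm{\tilde X}$ for every estimator $\hat X$ on other copies.
\end{enumerate}
The estimator $\hat Q^\dagger$ has the same mean and satisfies the same bounds.
\end{lemma}

\begin{proof}
Take $H$ from Lemma~\ref{lem:env}. Set $\kappa=z^{-3k/4}+\gamma$, so that $\nm K_2\le\kappa$ and $1\le\kappa\le\gamma^{-C}$. Define
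\begin{equation}
r=\Big\lceil\frac{\ln4}{\Delta L}\Big\rceil,\qquad
\ell=\Big\lceil\frac{\kappa^2}{\gamma^2}\ln\frac{r\kappa}\gamma\Big\rceil,\qquad
\hat P=1-\big(1-\hat K^2/\kappa^2\big)^\ell,\qquad \hat Q=\hat P^r .
\end{equation}
This uses $2\ell r$ batches. Taking the adjoint only reverses their order, which proves the last sentence of the lemma.

(a) The mean $P=1-(1-K^2/\kappa^2)^\ell$ obeys $0\le P\le1$ and $\Tr P\le\ell\nm K_2^2/\kappa^2\le\ell$. The same holds for $Q=P^r$. Write $Q=q(K)$. For $|x|\le\kappa$ we have $0\le1-q(x)\le\min(1,re^{-\ell x^2/\kappa^2})$, so $|x|(1-q(x))\le\gamma$. Since $\rho\le K_0\le|K|+\gamma$, we get $\nm{(1-Q)^{1/2}\rho(1-Q)^{1/2}}\le2\gamma$. This is equivalent to the last claim in (a).

(b) By Eq.~\eqref{eq:rule}, $|\delta P|\le(1+|\delta K|)^{2\ell}-1$. By Eq.~\eqref{eq:basic}, we can choose $N\le(\gamma\lambda)^{-C}G^k$ so that
\[
\eta\le\lambda\qquad\text{and}\qquad|\delta P|\le\xi:=\lambda f^{\Delta k}/r .
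\]
Then $\xi^r\le4^{-k}\lambda$. For $j\le r$ we also have $\nm{\delta(P^j)}\le(1+\xi)^r-1\le2\lambda$ and $\nm{\tilde P^j}\le2$. This gives the first claim.

For the second, expand each factor as $\tilde P=P+\delta P$, starting from the right and stopping at the first mean:
\begin{equation}\label{eq:expand}
\tilde Q=\tilde P^{\,r-1}P+\sum_{j=1}^{r-1}\tilde P^{\,r-1-j}P\,(\delta P)^j+(\delta P)^r .
\end{equation}
Multiply on the right by $\delta\rho$. Equations~\eqref{eq:svd} and~\eqref{eq:basic}, with $\nm P_2\le\sqrt\ell$ and $h\ge2^{-k/2}$, give
\[
\nm{P\,\delta\rho}\le\sqrt\ell\,\eta,\qquad
\nm{P(\delta P)^j\delta\rho}\le(\sqrt\ell\,\xi h)\,\xi^{j-1}\,\frac\eta h=\sqrt\ell\,\xi^j\eta,\qquad
\nm{(\delta P)^r\delta\rho}\le\xi^r\frac\eta h\le\eta .
\]
In the middle estimate, the factor $h$ gained from the filter cancels the large factor $1/h$ in $\nm{\delta\rho}$. Summing gives $\nm{\tilde Q\,\delta\rho}\le5\sqrt\ell\,\eta$.

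(c) The fluctuation $\delta Q$ is given by Eq.~\eqref{eq:expand} with its first term replaced by $\delta(P^{r-1})P$. Every term except the last contains a factor $P$, and $\nm P_1\le\ell$. For the last term we use $\nm1_1=2^k$. Cyclicity and Eq.~\eqref{eq:svd} bound the total by
\[
\Big(2\lambda\ell+2\ell\sum_{j\ge1}\xi^j+2^k\xi^r\Big)\nm{\tilde X}\le7\ell\lambda\nm{\tilde X}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:R}
For $0<\epsilon\le1/2$ there is a Hermitian estimator $\hat R$ on at most $\epsilon^{-C}G^k$ copies such that $\nm{\tilde R-\rho}\le\epsilon$ for every $\rho$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:filter} with $\gamma=\epsilon^2/32$ and $\lambda=\epsilon/(32\sqrt\ell)$, and let $\hat A=\hat Q\hat\rho\hat Q$. Part (a) gives $\nm{(1-Q)\rho}\le\sqrt{2\gamma}$, so $\nm{Q\rho Q-\rho}\le\epsilon/2$. Part (b) gives
\[
\nm{\tilde A-Q\rho Q}\le\nm{\tilde Q\,\delta\rho}\,\nm{\tilde Q}+\nm{\tilde Q\rho\,\tilde Q-Q\rho Q}\le10\sqrt\ell\,\lambda+6\lambda\le\epsilon/2 .
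\]
The same bounds hold for $\hat A^\dagger$. Take $\hat R=(\hat A+\hat A^\dagger)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Take $\hat R$ with accuracy $\epsilon'$. Functions of $\hat R$, here and below, are ordinary functions of this one Hermitian operator and use no further copies. Duhamel's formula gives, for all real $t$,
\begin{equation}\label{eq:duhamel}
\big\lVert e^{-i\hat Rt}\ket\Omega-e^{-i\rho t}\otimes\ket\Omega\big\rVert
=\Big\lVert\int_0^te^{-i\hat R(t-t')}(\tilde R-\rho)\,e^{-i\rho t'}dt'\Big\rVert\le|t|\epsilon' .
\end{equation}
Apply $e^{-i\hat Rt}$ and discard the copies. The resulting channel is within $2t\epsilon'$ of the target in diamond norm. Choose $\epsilon'=\epsilon/(2t)$. The lower bound was proved in the main text.
\end{proof}

\section{R\'enyi moments}\label{app:renyi}

\begin{proof}[Proof of Theorem~\ref{th:renyi}]
Let $F(x)$ be $\max(x,0)^\alpha$ times a real, smooth, compactly supported function that equals one near $[0,1]$. Its Fourier transform decays as $|t|^{-1-\alpha}$. Since $\alpha>1$, the transform is integrable against $1+|t|$. Take $\hat R$ with accuracy $\epsilon'$ and put $\hat X=F(\hat R)$. Integrating Eq.~\eqref{eq:duhamel} gives $\nm{\tilde X-\rho^\alpha}\le C\epsilon'$, and clearly $\nm{\tilde X}\le C$.

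Take $\hat Q$ from Lemma~\ref{lem:filter} on further copies. The operator $O=\Tr_{\rm p}(\hat Q\hat X)$ acts on the copies alone, and
\begin{equation}\label{eq:three}
(O-\Tr\rho^\alpha)\ket\Omega=\Tr_{\rm p}(\delta Q\,\tilde X)+\Tr_{\rm p}\big[Q(\tilde X-\rho^\alpha)\big]-\Tr[(1-Q)\rho^\alpha]\ket\Omega .
\end{equation}
The first two terms have norms at most $C\ell\lambda$ and $C\ell\epsilon'$. For the third, let $\rho_i>0$ and $\ket i$ be the nonzero eigenvalues of $\rho$ and their eigenvectors, and put $a=\min(1,\alpha-1)$. Lemma~\ref{lem:filter}(a) gives $\bra i(1-Q)\ket i\le\min(1,2\gamma/\rho_i)\le(2\gamma/\rho_i)^a$. Hence
\[
0\le\Tr[(1-Q)\rho^\alpha]\le(2\gamma)^a\sum_i\rho_i^{\alpha-a}\le(2\gamma)^a .
\]
Choose $\gamma$ so that $(2\gamma)^a=\epsilon/6$, which fixes $\ell$. Then choose $\lambda,\epsilon'\ge\epsilon^C$ so that the first two terms in Eq.~\eqref{eq:three} are each at most $\epsilon/6$.

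By cyclicity $O^\dagger=\Tr_{\rm p}(\hat Q^\dagger\hat X)$, so $O^\dagger$ satisfies the same bound. Measuring $(O+O^\dagger)/2$ therefore estimates $\Tr\rho^\alpha$ with mean squared error at most $\epsilon^2/4$. Markov's inequality gives success probability at least $3/4$. The total number of copies is at most $\epsilon^{-C}G^k$.
\end{proof}

\section{Recovery of a pure state}\label{app:rec}

Let $\rho=\psi=\ket\psi\!\bra\psi$. We first prepare a state whose overlap with $\psi$ is at least $c/k$, and then purify it.

Use Lemma~\ref{lem:env} with $\gamma=1/8$. Then $z^{-k}$ and $\nm K_2$ are bounded by constants, and $b^2\le CG^k$. Let $\theta=[(1+3f)/4]^k$ be the probability that a copy suffers no Pauli error. We will use
\begin{equation}\label{eq:theta}
4^{-k}\le\theta,\qquad h^4\le\theta,\qquad\theta^{-2}\le G^k .
\end{equation}
The second inequality is $(1+f)^2\le1+3f$. The third follows from $1+f\ge2f^{1/2}$ and $1+3f\ge4f^{3/4}$.

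\subsection{The candidate state}

Put $H_*=H/(2b\sqrt{k+1})$ and $g(s)=H(s)^2/(4b^2)$. Define positive maps on probe operators by
\begin{equation}
\cL_*(v)=\Tr_2[H_*(v\otimes\sigma)H_*],\qquad
\mathcal M_s(v)=\Tr_2[\Pi_s(v\otimes\sigma)\Pi_s],\qquad
\mathcal P=\sum_{s=0}^kg(s)\mathcal M_s .
\end{equation}
Let $v\ge0$. The pinching inequality $A\le(k+1)\sum_s\Pi_sA\Pi_s$, valid for $A\ge0$, gives $\cL_*(v)\le\mathcal P(v)$. Lemma~\ref{lem:env}(b) and $\nm\sigma\le h^2$ give
\begin{equation}\label{eq:moments}
\sum_sg(s)^2\Tr\mathcal M_s(v)\le\frac{\Tr v}{16},\qquad
\Tr\mathcal P(v)\le\frac{\Tr v}4,\qquad
\nm{\cL_*(v)}\le h^2\Tr v .
\end{equation}

For a record $\mathbf s=(s_1,\dots,s_j)$ of length $j\ge0$, set $g(\mathbf s)=\prod_ig(s_i)$ and $\nu_{\mathbf s}=\mathcal M_{s_j}\cdots\mathcal M_{s_1}(\sigma)$. Call the record \emph{short} if $j\le k$ and $g(\mathbf s)\le1/\theta$. Define
\begin{equation}
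\nu=\sum_{j\ge0}\mathcal P^j(\sigma)=\sum_{\mathbf s}g(\mathbf s)\nu_{\mathbf s},\qquad
\nu'=\sum_{\mathbf s\text{ short}}g(\mathbf s)\nu_{\mathbf s},\qquad
\omega=\sigma+\cL_*(\nu').
\end{equation}
By Eq.~\eqref{eq:moments}, $\Tr\nu\le4/3$ and
\[
\Tr(\nu-\nu')\le\sum_{j>k}4^{-j}+\theta\sum_{j\ge1}16^{-j}\le\theta .
\]
Moreover $\omega\le\sigma+\mathcal P(\nu)=\nu$ and $\cL_*(\nu)\le\nu$. For $j\ge1$ it follows that $\cL_*^j(\omega)\le\cL_*(\nu)=\cL_*(\nu')+\cL_*(\nu-\nu')$, where the last term has trace at most $\theta$. We conclude that
\begin{equation}\label{eq:omega}
\omega\ge\sigma,\qquad\Tr\omega\le2,\qquad\nm\omega\le3h^2,\qquad\cL_*^j(\omega)\le\omega+\theta\,1\quad(j\ge1).
\end{equation}
The last inequality says that the candidate $\omega$ dominates its own scattering.

To produce $\omega$, take a \emph{group} of $k+2$ copies labeled $0,\dots,k+1$, with copy $0$ as the probe. Introduce a register with basis states $\ket*$ and $\ket{\mathbf s}$, and define
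\begin{equation}
V=\sum_{\mathbf s\text{ short}}\sqrt{g(\mathbf s)}\,\ket{\mathbf s}\otimes\Pi_{s_j}^{(j)}\cdots\Pi_{s_1}^{(1)},\qquad
J=\ket*\otimes1+H_*^{(k+1)}V .
\end{equation}
The operator $J$ does not depend on $\psi$, and the unnormalized reduced state of $J\ket\Omega$ on the probe is $\omega$.

For each length $j$, the products of projectors over all records form a complete measurement. Hence $V^\dagger V\le(k+1)/\theta$. Suppose now that a vector $\chi$ is a product across a cut that separates the probe from the record register and the rest of the group. Lemma~\ref{lem:env}(b) shows that $H_*^{(k+1)}$ does not increase its norm, so
\begin{equation}\label{eq:Jdag}
\nm{J^\dagger\chi}\le2\sqrt{(k+1)/\theta}\;\nm\chi .
\end{equation}

\subsection{Filtering the candidate}

Let $x=\nm K$. Since $K_0\ge\psi$, we have $7/8\le x\le C$ and $K\ge-1/8$. Thus $x$ is an eigenvalue of $K$, with a unit eigenvector $e$ satisfying $\bra eK_0\ket e\ge3/4$. Also $\sigma=\D_{f/z}(\D_z\psi)\ge\theta\,\D_z(\psi)\ge c\,\theta K_0$. Therefore $\bra e\omega\ket e\ge c\,\theta$.

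Put $\hat M=\hat K/x$. The protocol does not know the scalar $x$, but it will enter only through an evolution time, which we guess below. The mean $M$ satisfies $\nm M=1$ and $\nm M_2\le C$. The numbers $\mu_j=\Tr(M^{2j}\omega)$ are all at least $c\,\theta$. Choose $r=k+r_0$, with a sufficiently large constant $r_0$, so that $\mu:=\mu_r\ge4^{1-r}$. Splitting the spectrum of $M$ at modulus $1/2$ gives
\begin{equation}\label{eq:mu}
c\,\theta\le\mu\le2,\qquad\mu_{r-j}\le4^j\mu+2\cdot4^{j-r}\le2\cdot4^j\mu\quad(0\le j\le r).
\end{equation}

The same splitting shows that the state $\tau_*=M^r\omega M^r/\mu$ has weight at least $1/2$ on eigenvalues of $M$ of modulus above $1/2$. The corresponding eigenvalues of $K$ exceed $7/16$, because $K\ge-1/8$. Hence $\Tr(K_0\tau_*)\ge\frac7{32}-\frac1{16}-\frac18=\frac1{32}$, and
\begin{equation}\label{eq:guide}
\bra\psi\D_z(\tau_*)\ket\psi=z^{3k/4}\Tr(K_0\tau_*)\ge c .
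\end{equation}
It thus suffices to prepare $\tau_*$ and apply the channel $\D_z$.

Let $\xi=c_0/r$, where $c_0$ is a small constant fixed below. Use the batch size
\begin{equation}\label{eq:N}
N=\big\lceil6(k+1)\max(b^2,G^k)/\xi^2\big\rceil .
\end{equation}
Then $|\delta M|\le\xi$. Let $\cL(v)$ be the reduced operator of $\delta M\,v\,\delta M^\dagger$ on the probe. By the orthogonality noted in Appendix~\ref{app:est},
\[
\cL(v)=\frac{\Tr_2[H(v\otimes\sigma)H]-KvK}{Nx^2}\le\xi^2\cL_*(v)\qquad(v\ge0).
\]
Set $\hat W=\hat M^r$, with mean $W=M^r$. We claim that
\begin{equation}\label{eq:forward}
\nm{\delta W\sqrt\omega}_2^2\le Cr\xi^2\mu .
\end{equation}
Here and below, the constants $C$ do not depend on $c_0$ once it is small enough.

Each factor $\tilde M$ changes the reduced probe operator by $v\mapsto MvM+\cL(v)$. Thus $\nm{\tilde W\sqrt\omega}_2^2=\mu+\nm{\delta W\sqrt\omega}_2^2$ is a sum of traces, one for each sequence of $r$ steps applied to $\omega$. Each step is either a mean step $v\mapsto MvM$ or a scattering step $\cL$. A mean step does not increase the trace, and its output has trace at most $C\nm v$. The output of a scattering step has trace at most $\xi^2\Tr v$ and norm at most $\xi^2h^2\Tr v$.

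For $1\le n\le r$, let $a_n$ be the total trace of the sequences of length $n$ that end in a mean step. There are two kinds.
\begin{enumerate}
\item[(i)] All $j$ scattering steps come first. The trace is $\mu_n$ if $j=0$. Otherwise it is at most $\xi^{2j}(\mu_{n-j}+C\theta)$, by Eq.~\eqref{eq:omega}.
\item[(ii)] Some scattering step follows a mean step. The first mean step contributes a factor $Ch^2$, by the norm bounds on $\omega$ and on the output of $\cL$. The mean step after the last scattering contributes another such factor. With $j\ge1$ scatterings in all, the trace is at most $Ch^4\xi^{2j}\le C\theta\xi^{2j}$. These terms sum to at most $C\theta[(1+\xi^2)^r-1]$.
\end{enumerate}
Therefore $a_n\le\sum_{j<n}\xi^{2j}\mu_{n-j}+Cr\xi^2\theta$. Put $a_0=\mu_0$, and sort the sequences of length $r$ by the number $i$ of scattering steps at their end. By Eq.~\eqref{eq:mu},
\[
\nm{\tilde W\sqrt\omega}_2^2\le\sum_{i=0}^r\xi^{2i}a_{r-i}
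\le\mu+2\mu\sum_{(i,j)\ne(0,0)}(4\xi^2)^{i+j}+Cr\xi^2\theta\le\mu(1+Cr\xi^2).
\]
This proves Eq.~\eqref{eq:forward}.

\subsection{Testing all candidates in superposition}

Take $N$ groups and a \emph{single} set of $r$ batches. Let $J_i$ act on group $i$. Let $\hat W_i$ act on the common batches, with copy $0$ of group $i$ as its probe. Define
\begin{equation}
B=\frac1{\sqrt N}\sum_{i=1}^N\ket i\otimes\hat W_iJ_i,\qquad
\ket\Phi=\frac1{\sqrt{N\mu}}\sum_{i=1}^N\ket i\otimes W_iJ_i\ket\Omega .
\end{equation}
The vector $\ket\Phi$ has unit norm. Measuring $i$ in this state and keeping the probe of group $i$ yields $\tau_*$. We show that
\begin{equation}\label{eq:twolevel}
\big\lVert B\ket\Omega-\sqrt\mu\ket\Phi\big\rVert\le Cr\xi\sqrt\mu,\qquad
\big\lVert B^\dagger\ket\Phi-\sqrt\mu\ket\Omega\big\rVert\le Cr\xi\sqrt\mu .
\end{equation}
The first bound follows from Eq.~\eqref{eq:forward}.

For the second, let $\hat U=\hat W^\dagger$. This is the same product with the batches in reverse order, so $U=M^r$ and $|\delta U|\le2r\xi$ by Eq.~\eqref{eq:rule}. We have
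\[
\sqrt\mu\,B^\dagger\ket\Phi=\frac1N\sum_i\chi_i,\qquad\chi_i=J_i^\dagger\hat U_iW_iJ_i\ket\Omega .
\]
In $\chi_i$, all groups other than $i$ are in their initial state. Write $\chi_i=\chi+\chi_i'$, where $\chi$ is the component in which group $i$ is also in its initial state. This component does not depend on $i$ and equals
\[
\chi=\Tr_{\rm p}(\tilde UW\omega)=\mu\ket\Omega+\Tr_{\rm p}(\delta U\,W\omega).
\]
Equations~\eqref{eq:omega} and~\eqref{eq:mu} give $\nm{W\omega}_1\le\nm M_2\nm{M^{r-1}\sqrt\omega}_2\nm{\sqrt\omega}\le Ch\sqrt\mu$. Using Eq.~\eqref{eq:svd} and $h^2\le\sqrt\theta\le C\sqrt\mu$, we find
\[
\big\lVert\chi-\mu\ket\Omega\big\rVert\le2r\xi h\cdot Ch\sqrt\mu\le Cr\xi\mu .
\]

The remaining vectors $\chi_i'$ are mutually orthogonal. To bound their norms, write $M^2=\sum_am_a\ket{e_a}\!\bra{e_a}$, where $m_a\ge0$ and $\sum_am_a\le C$. Then
\[
\hat UWJ\ket\Omega=\sum_am_a\,\big(\tilde U\ket{e_a}\big)\otimes\big(\bra{e_a}M^{r-2}J\ket\Omega\big).
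\]
In each term, the first factor lives on the probe and the batches and has norm at most $2$. The second lives on the record register and the rest of the group, and has norm at most $\sqrt{\mu_{r-2}}\le C\sqrt\mu$. Equation~\eqref{eq:Jdag} applies to each term, so $\nm{\chi_i'}\le\nm{\chi_i}\le C\sqrt{(k+1)\mu/\theta}$. By Eqs.~\eqref{eq:theta} and~\eqref{eq:N}, $N\ge(k+1)/(\theta\xi)^2$. Thus
\[
\Big\lVert\frac1N\sum_i\chi_i'\Big\rVert\le C\sqrt{\frac{(k+1)\mu}{N\theta}}\le C\xi\sqrt{\theta\mu}\le C\xi\mu ,
\]
which completes the proof of Eq.~\eqref{eq:twolevel}.

Consider the Hamiltonian $B+B^\dagger$ on the direct sum of the domain and codomain of $B$. Evolve $\ket\Omega$ for a time $t$ with $t\sqrt\mu\in[\pi/4,\pi/2]$. By Eq.~\eqref{eq:twolevel} and Duhamel's formula, the result is within $Cr\xi=Cc_0$ of
\[
\cos(t\sqrt\mu)\ket\Omega-i\sin(t\sqrt\mu)\ket\Phi .
\]
Measure which summand is occupied. If it is the codomain, measure $i$, keep the probe of group $i$, and apply $\D_z$. Otherwise output any state. For a small enough constant $c_0$, Eq.~\eqref{eq:guide} shows that the output has overlap at least $c$ with $\psi$.

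The operator $x^rB$ does not depend on $\psi$. The only unknown is the frequency $x^r\sqrt\mu$, which lies in $[e^{-Ck},e^{Ck}]$. We evolve with $x^r(B+B^\dagger)$ for a time drawn uniformly from $O(k)$ consecutive powers of two, at least one of which is in the required window. The averaged output $\tau_0$ satisfies
\begin{equation}\label{eq:tau0}
\bra\psi\tau_0\ket\psi\ge c/k ,
\end{equation}
and uses $(k+2+r)N\le Ck^4G^k$ copies.

\subsection{Final purification}

\begin{proof}[Proof of Theorem~\ref{th:rec}]
Take $\hat R$ from Lemma~\ref{lem:R} on fresh copies, with accuracy $\epsilon'$. Let $\hat E$ be its spectral projector for $[1/2,\infty)$. For a unit vector $v\perp\ket\psi$,
\[
\nm{\hat E(v\otimes\Omega)}\le2\nm{\hat R(v\otimes\Omega)}\le2\epsilon',\qquad
\nm{(1-\hat E)(\ket\psi\otimes\Omega)}\le2\nm{(1-\hat R)(\ket\psi\otimes\Omega)}\le2\epsilon' .
\]
Hence $\nm{\tilde E-\psi}\le4\epsilon'$. Prepare the probe in $\tau_0$ and measure $\hat E$. The unnormalized accepted probe state is within $8\epsilon'$, in trace norm, of $\bra\psi\tau_0\ket\psi\,\psi$.

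Choose $\epsilon'$ to be a small constant times $\epsilon/k$. By Eq.~\eqref{eq:tau0}, the measurement accepts with probability at least $c/k$, and the accepted state has fidelity at least $1-\epsilon/2$. Repeat with fresh copies up to $Ck\ln(1/\epsilon)$ times, and output the first accepted probe. All attempts fail with probability at most $\epsilon/2$. The total number of copies is at most $(k/\epsilon)^CG^k$.
\end{proof}

\section{Additional dephasing}\label{app:deph}

Let $\mathcal Z$ be the channel that multiplies $X$ and $Y$ by a known $\zeta\in(0,1]$ on every qubit. Suppose we receive copies of $\sigma'=\mathcal Z(\D_f(\rho))$. On one qubit, the inverse of $\mathcal Z$ is
\[
A\mapsto\tfrac12(\zeta^{-1}+1)A-\tfrac12(\zeta^{-1}-1)ZAZ .
\]
On $k$ qubits it is therefore a combination of conjugations by $Z$-strings $Z_u$, with real coefficients $a_u$ satisfying $\sum_u|a_u|=\zeta^{-k}$.

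Replace $H$ by $\sum_ua_u(1\otimes Z_u)H(1\otimes Z_u)$, and likewise $H_{1/f}$. The basic estimators remain Hermitian, and their means on $\sigma'$ are still $K$ and $\rho$. Each $Z_u\sigma'Z_u$ is the image of a state under $\D_f$, so Lemmas~\ref{lem:two} and~\ref{lem:env}(b) apply to it. The triangle inequality then gives Eq.~\eqref{eq:basic} with $\eta=\zeta^{-k}\sqrt{G^k/N}$. Appendices~\ref{app:filter} and~\ref{app:renyi} use only these means and bounds. The upper bounds in Theorems~\ref{th:renyi} and~\ref{th:exp} thus hold with $G/\zeta^2$ in place of $G$.

In the lower bound, dephasing multiplies the cat coherence by $\zeta^k$ and leaves the diagonal unchanged. Equation~\eqref{eq:hell} therefore holds with the same replacement, so the base $G/\zeta^2$ is optimal for both tasks.

\end{document}
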